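# A SHORT PROOF OF THE LINEAR TIME BOUND FOR FIXED-DIMENSIONAL DISCRETE LP-TYPE PROBLEMS WITH THE VIOLATION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halman showed that fixed-dimensional discrete LP-type (DLP-type) problems which satisfy the violation condition are solvable in randomized linear time. We give a short, self-contained proof. It treats demand and supply elements as a single set and applies one sampling loop twice. For $N$ elements, the algorithm makes an expected $O(N)$ violation tests and $O(\log N)$ basis computations. One further lemma makes the constants subexponential in the dimension, without the basis regularity that Halman assumes. We make explicit two conventions which are implicit in his proof: the dimension bounds hold for all subproblems, and on each side either a starting set is supplied or locality holds at the infinite value as well.

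**Key words.** DLP-type model, LP-type model, violator spaces, randomized algorithms

**AMS subject classifications.** 68Q25, 68W20, 52B55

## 1. Introduction.

**1.1. The DLP-type model.** In an LP-type problem [9], every set of constraints has a value, which can only grow when constraints are added. Halman [6] extended this model to discrete optimization. His *DLP-type problems* have a set $D$ of *demand elements*, which raise the value, and a set $S$ of *supply elements*, which lower it. In a discrete center problem, for example, $D$ consists of the clients and $S$ of the permitted sites. An algorithm has to find a *basis*, a small set which certifies the optimal value. It has access to violation tests, of cost $t_v$, and to basis computations on small sets, of cost $t_b$.

**1.2. Halman's theorem.** Let $n=|D|$ and $m=|S|$. The main algorithmic result of [6], Theorem 5.4 there, solves a fixed-dimensional DLP-type problem satisfying the *violation condition* (VC) in expected time
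$$O\big((n+m)t_v+\sqrt n\,\log m\;t_b\big).$$
Its variant, Theorem 5.5 there, uses a smaller basis primitive and has subexponential constants when the problem is *basis regular*, that is, when all bases have full size.

We use two conventions on which the proof in [6] also relies. The dimension bounds $(k_D,k_S)$ apply to every subproblem, and a *start condition* (SC) governs the values $\pm\infty$. Both are stated in section 3. Section 6 shows that without either of them, a linear number of primitive calls on sets of bounded size does not suffice.

**Our contribution.** The algorithm of [6] alternates between $D$ and $S$ in four different layers, or six for the variant. The analysis of an LP-type algorithm has to be adapted to each layer. We observe that the linear bound does not require keeping the two sides apart. Under the VC, a set of finite value has the same value as a given superset exactly when no element of the superset violates it (Lemma 3.5). This statement mentions neither the order of the values nor the type of an element, and it is all that random sampling needs.

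The proof of the linear bound consists of this lemma and the analysis of one loop (Lemma 4.1). No result on LP-type algorithms is assumed. As Table 1.1 shows, our bounds imply both of Halman's.

**Table 1.1.** *Expected costs in fixed dimension, under the VC and the two conventions.*

| | [6, Theorem 5.4] | [6, Theorem 5.5] | This paper |
|---|---|---|---|
| Violation tests | $O(n+m)$ | $O(n+m)$ | $O(n+m)$ |
| Basis computations | $O(\sqrt n\log m)$ | $O(\sqrt{nm}\log n\log m)$ | $O(\log(n+m))$ |
| Their input size | $(k_D+1,\,9k_S^2)$ | $(k_D+1,\,k_S+1)$ | $(k_D+1,\,k_S+1)$ |
| Subexponential constants | No | If basis regular | Yes (section 5) |

**Organization of the paper.** Section 2 credits the earlier work. Section 3 presents the model and the structural lemma. Section 4 proves the linear bound, and section 5 the subexponential refinement. Section 6, which the proofs do not use, discusses the conventions.

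## 2. Literature review.

**2.1. Sampling algorithms.** Iterated reweighting is due to Clarkson [3], as is the plan of reducing the input first to about its square root and then to constant size. We bound the weight of the violators by the symmetry argument behind the sampling lemma of Gärtner and Welzl [5]. Brise and Gärtner [2] showed that unlucky samples need not be discarded, and we follow their analysis of the expected total weight. Assadi, Karpov, and Zhang [1] multiply weights by a power of the input size in order to save rounds. Combining the last two ideas lets one loop serve as both of Clarkson's stages.

**2.2. Violator spaces.** Gärtner, Matoušek, Rüst, and Škovroň [4] discovered that Clarkson's method needs no order on the values, and they introduced *violator spaces* to express this. Theirs is the work closest to ours, and the progress step of Lemma 4.1 is their Observation 22 in our setting. In their language, Lemma 3.5 says that, on sets of finite value, a DLP-type problem with the VC is a violator space on $D\cup S$. We are not aware of an earlier statement of this connection, or of a proof of Halman's theorem other than his own.

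**2.3. Subexponential algorithms.** Section 5 uses the pivoting algorithm of Sharir and Welzl [9] and the recurrence of Matoušek, Sharir, and Welzl [8]; see also Kalai [7]. Nesting two copies of that algorithm is Halman's idea [6]. Padding bases to a common size is a known device for avoiding regularity, which to our recollection goes back to a remark in [8].

## 3. Discrete LP-type problems.

Let $D$ and $S$ be disjoint nonempty finite sets. Put $H=D\cup S$ and $N=|H|$. We identify $G\subseteq H$ with the pair $(G_D,G_S)=(G\cap D,G\cap S)$, and we write $G+h$ and $G-h$ for adding and deleting an element.

Let $\omega$ map the nonempty subsets of $H$ to a totally ordered set with least element $-\infty$ and greatest element $\infty$. All other values are called *finite*. An element $h$ *violates* $G$ if $\omega(G+h)\ne\omega(G)$. The next three definitions follow [6].

**DEFINITION 3.1.** *The triple $(D,S,\omega)$ is a* DLP-type problem *if the following hold.*

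1. Monotonicity: *$\omega(X,Y)$ is nondecreasing in $X$ and nonincreasing in $Y$, with $\omega(\emptyset,Y)=-\infty$ and $\omega(X,\emptyset)=\infty$.*
2. Locality of demand: *If $X\subseteq X'$ and $\omega(X,Y)=\omega(X',Y)\ne-\infty$, then every $d\in D$ which violates $(X',Y)$ violates $(X,Y)$.*
3. Locality of supply: *If $Y\subseteq Y'$ and $\omega(X,Y)=\omega(X,Y')\ne\infty$, then every $s\in S$ which violates $(X,Y')$ violates $(X,Y)$.*

**DEFINITION 3.2.** *The problem satisfies the* VC *if, whenever $F\subseteq G$ and $\omega(F)=\omega(G)$, every element which violates $F$ violates $G$.*

**DEFINITION 3.3.** *A set $B\subseteq G$ is a* basis for $G$ *if $B_D$ is inclusion-minimal subject to $\omega(B_D,G_S)=\omega(G)$, and $B_S$ is inclusion-minimal subject to $\omega(G_D,B_S)=\omega(G)$. The problem is* $(k_D,k_S)$-dimensional, *where $k_D,k_S\ge1$, if $|B_D|\le k_D$ and $|B_S|\le k_S$ whenever $B$ is a basis for a set of finite value.*

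We put $k=k_D+k_S$. The dimension is defined in [6] through the two problems obtained by fixing all of $S$ or all of $D$. However, it is applied there to subproblems, as above; see the proof of Lemma 5.3 in [6].

The primitive Violation$(B,h)$ decides in time $t_v$ whether $h$ violates a basis $B$. The primitive Basis$(P)$ returns in time $t_b$ a basis for a set $P$ with $|P_D|\le k_D+1$ and $|P_S|\le k_S+1$. Arithmetic operations and random numbers have unit cost. To *solve* the problem is to find a basis for $H$.

Each locality axiom exempts one infinite value. In [6] the algorithm obtains a candidate basis at its start, and Observations 2.5 and 4.7 use locality without the exemption. We allow either possibility on each side.

**DEFINITION 3.4.** *A* demand candidate *is a set $C_D\subseteq D$ with $|C_D|\le k_D$ and $\omega(C_D,S)>-\infty$. A* supply candidate *is a set $C_S\subseteq S$ with $|C_S|\le k_S$ and $\omega(D,C_S)<\infty$. The problem satisfies the* SC *if, on each side, either a candidate is given or the locality axiom holds without its exemption.*

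All of these definitions are preserved if we exchange $D$ with $S$ and reverse the order of the values. Until the end of section 5, we fix a $(k_D,k_S)$-dimensional DLP-type problem which satisfies the VC and the SC.

In the following lemma, the VC, locality, and monotonicity give one implication each.

**LEMMA 3.5.** *Let $F\subseteq G\subseteq H$, with $\omega(F)$ finite. The following are equivalent:*

- (a) *$\omega(F)=\omega(G)$;*
- (b) *no element of $G$ violates $F$;*
- (c) *$\omega(F_D,G_S)=\omega(G_D,F_S)$.*

*Proof.* No element of $G$ violates $G$, so (a) implies (b) by the VC.

Assume (b), and add the elements of $G_D$ to $F$ one at a time. By locality of demand, the first element to change the value would violate $F$. Hence $\omega(G_D,F_S)=\omega(F)$. Symmetrically $\omega(F_D,G_S)=\omega(F)$, and (c) follows.

Finally, monotonicity gives
$$\omega(F_D,G_S)\ \le\ \omega(F),\ \omega(G)\ \le\ \omega(G_D,F_S),\tag{3.1}$$
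so (c) implies (a). □

**COROLLARY 3.6.** *Let $\omega(G)$ be finite.*

1. *The bases for $G$ are exactly the inclusion-minimal subsets of $G$ of value $\omega(G)$.*
2. *If $B$ is a basis for $G$ and $B\subseteq F\subseteq G$, then $\omega(F)=\omega(G)$.*
3. *If $B$ is a basis for $G$ and no element of $G'\supseteq G$ violates $B$, then $B$ is a basis for $G'$.*

*Proof.* By the lemma and (3.1), a subset $F$ of $G$ has value $\omega(G)$ if and only if $\omega(F_D,G_S)=\omega(G)$ and $\omega(G_D,F_S)=\omega(G)$. The first equation restricts only $F_D$ and the second only $F_S$, which proves part 1. In part 2, no element of $G$ violates $B$, so none of $F$ does, and $\omega(F)=\omega(B)$. In part 3, the lemma gives $\omega(G')=\omega(B)$, and part 1 applies. □

## 4. A DLP-type algorithm.

**4.1. Initialization.** Suppose that no demand candidate is given. Fix $s\in S$ and test every $d\in D$ against the basis $(\emptyset,\{s\})$. If some $d$ violates it, then $d$ violates $(\emptyset,S)$ by the VC, so $\{d\}$ is a candidate. Otherwise locality gives $\omega(D,\{s\})=-\infty$. In that case $(\emptyset,\{s\})$ is a basis for $H$, and we stop. The supply side is symmetric.

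After at most $N$ tests we may therefore assume that both candidates are known. Let $C=C_D\cup C_S$. Then $|C|\le k$, and every $G\supseteq C$ has finite value, because
$$-\infty<\omega(C_D,S)\le\omega(G)\le\omega(D,C_S)<\infty .$$

**4.2. The sampling loop.** The function below receives a set $G\supseteq C$, an integer $q\ge4$, and a subroutine $A$ which finds bases for the samples.

**Function Reweight$(G,q,A)$**

1. Give every element of $G$ weight 1, and put $r:=k^2q$
2. Repeat:
   - (a) Draw $h_1,\dots,h_r\in G$ independently, with probabilities proportional to the weights
   - (b) Put $R:=C\cup\{h_1,\dots,h_r\}$ and $B:=A(R)$
   - (c) If no element of $G$ violates $B$, return $B$
   - (d) Multiply by $q$ the weight of every element of $G$ which violates $B$

**LEMMA 4.1.** *Function Reweight returns a basis for $G$ after an expected $O(k+k\log_q|G|)$ rounds.*

*Proof.* The output is correct by Corollary 3.6(3). Let $T$ be the number of rounds, and let $W_t$ be the total weight after $\min\{t,T\}$ rounds.

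*Some weight grows quickly.* Fix a basis $B^*$ for $G$. Suppose that in some round no element of $B^*$ violates $B$. Lemma 3.5 and Corollary 3.6(2) give
$$\omega(B)=\omega(B\cup B^*)=\omega(G).$$
By Lemma 3.5 again, no element of $G$ violates $B$, so this round is the last. Every other round thus multiplies the weight of a member of $B^*$ by $q$. Since $|B^*|\le k$,
$$T>jk\quad\text{implies}\quad W_{jk}\ge q^j.\tag{4.1}$$

*The total weight grows slowly.* Condition on the history before a round, and imagine one more independent draw $h_{r+1}$. Let $Q=R+h_{r+1}$. Call an index $i\le r+1$ *critical* if
$$\omega\big(C\cup\{h_l: l\ne i\}\big)\ne\omega(Q).$$
Fix a basis for $Q$. For each of its members outside $C$, mark one index at which that member was drawn. By Corollary 3.6(2), only marked indices can be critical, so at most $k$ are. By symmetry, $r+1$ is critical with probability at most $k/(r+1)<1/(kq)$.

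If $h_{r+1}$ violates $B$, then $\omega(Q)\ne\omega(B)=\omega(R)$ by Lemma 3.5, so $r+1$ is critical. The expected fraction of the weight carried by the violators of $B$ is therefore less than $1/(kq)$. Hence a round multiplies the expected total weight by at most $1+1/k$, and
$$\mathrm E[W_{jk}]\le|G|(1+1/k)^{jk}\le|G|e^j.\tag{4.2}$$

By (4.1), (4.2), and Markov's inequality, $\Pr[T>jk]\le|G|(e/q)^j$. This is at most $|G|q^{-j/4}$, as $q\ge4$. Consequently
$$\mathrm E[T]\le k\sum_{j\ge0}\min\{1,|G|q^{-j/4}\}=O(k+k\log_q|G|).\qquad\square$$

**4.3. The linear time bound.** We use the loop twice and finish by exhaustive search.

**Function Main**: Return Reweight$(H,\,4\lceil\sqrt N\rceil,\,\text{Medium})$

**Function Medium$(G)$**: Return Reweight$(G,\,4,\,\text{Small})$

**Function Small$(R)$**: Go over all $P\subseteq R$ with $1\le|P_D|\le k_D$ and $1\le|P_S|\le k_S$. Return the first $P$ such that Basis$(P)=P$ and no element of $R$ violates $P$

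A basis for a set of value $-\infty$ has an empty demand part, and a basis for a set of value $\infty$ has an empty supply part. So a set $P$ accepted by Small has finite value, and it is a basis for $R$ by Corollary 3.6(3). Conversely, every basis for $R$ passes the test, by Corollary 3.6(1) and Lemma 3.5. The input of Small has at most $4k^2+k\le5k^2$ elements, so its number of primitive calls is bounded in terms of $k$ alone.

By Lemma 4.1, Main performs an expected $O(k)$ rounds. Each makes $N$ violation tests and calls Medium on $O(k^2\sqrt N)$ elements. Each such call, whatever preceded it, performs an expected $O(k\log N)$ rounds. The expected totals are thus
$$O(kN+k^4\sqrt N\log N)\ \text{violation tests}\quad\text{and}\quad O(k^2\log N)\ \text{calls to Small}.\tag{4.3}$$
With prefix sums and binary search, sampling and reweighting take $O(|G|+r\log|G|)$ operations per round. Their total is within the first bound of (4.3). For fixed $k$ we obtain Halman's theorem, with fewer basis computations.

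**THEOREM 4.2.** *Fix $k_D$ and $k_S$. A DLP-type problem with $N$ elements which is $(k_D,k_S)$-dimensional (Definition 3.3) and satisfies the VC and the SC is solvable in expected time $O(Nt_v+t_b\log N)$.*

## 5. Subexponential dependence on the dimension.

The bounds in (4.3) are polynomial in $k$, so only Function Small has to be replaced.

Fix a nonempty $Y\subseteq S$ and write $f(X)=\omega(X,Y)$. A *request* asks for a basis for a pair $(X,Y)$ of finite value with $|X|\le k_D+1$. We explain below how requests are answered. The next function receives sets $X\subseteq E\subseteq D$ such that $|X|=k_D$ and both $f(X)$ and $f(E)$ are finite. The set $X$ need not be a basis, which is why no regularity is needed.

**Function Pivot$(E,X)$**

1. If $E=X$, return $X$
2. Pick a uniformly random $h\in E\setminus X$, and put $X':=\text{Pivot}(E-h,X)$
3. Request a basis $B$ for $(X',Y)$. If $h$ does not violate $B$, return $X'$
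4. Request a basis $B'$ for $(X'+h,Y)$, take a set $X''$ of size $k_D$ with $B'_D\subseteq X''\subseteq X'+h$, and return Pivot$(E,X'')$

**LEMMA 5.1** (cf. [8]). *Function Pivot returns a set $Z\subseteq E$ with $|Z|=k_D$ and $f(Z)=f(E)$. Let $\ell=|E|-k_D$. For every integer $b\ge1$, the expected number of invocations is at most $(\ell+1)^{b+1}e^{2k_D/b}$.*

*Proof.* Call $d\in E$ *enforced* if $f(E-d)<f(X)$. By monotonicity, enforced elements lie in $X$, so their number is $k_D-j$ for some $j\ge0$. We use induction on $j+\ell$. The case $\ell=0$ is immediate.

In the call of step 2, $\ell$ drops by one and enforced elements stay enforced. Hence $f(X')=f(E-h)$, and by Lemma 3.5 no element of $(E-h,Y)$ violates $B$. If $h$ does not violate $B$ either, the same lemma gives $f(E)=f(X')$, so step 3 is correct. If $h$ violates $B$, it gives
$$f(X)\le f(E-h)=f(X')<f(X'+h)=f(X'')\le f(E).\tag{5.1}$$
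In particular, all pairs in requests and recursive calls have finite value.

It follows that step 4 is reached exactly when $f(E-h)<f(E)$. List the elements of $E\setminus X$ with this property as $h_1,\dots,h_p$, in nondecreasing order of $f(E-h_i)$. Suppose that $h=h_i$. By (5.1), in the call of step 4 the previously enforced elements are joined by $h_1,\dots,h_i$. That call has the same $\ell$, and $j$ drops by at least $i$. This proves termination and correctness, and it shows that $p\le\min\{j,\ell\}$.

Call an invocation a *leaf* if it returns in step 1. We claim that the expected number of leaves is at most
$$L(j,\ell)=e^{2j/b}\binom{\ell+b}{b}.$$
This is clear for $\ell=0$. For $\ell\ge1$, note that
$$\sum_{i=1}^{\ell}e^{-2i/b}\le\sum_{i=1}^{\ell}\frac{b^2}{(b+i)^2}\le b^2\Big(\frac1b-\frac1{b+\ell}\Big)=\frac{b\ell}{\ell+b}.$$
By induction, the expected number of leaves is at most
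$$L(j,\ell-1)+\frac1\ell\sum_{i=1}^{p}L(j-i,\ell)\le L(j,\ell)\Big(\frac{\ell}{\ell+b}+\frac{b}{\ell+b}\Big)=L(j,\ell).$$

The calls of step 2 partition the invocations into chains. Each chain has at most $\ell+1$ members and ends in a leaf. Since $j\le k_D$ and $\binom{\ell+b}{b}\le(\ell+1)^b$, the lemma follows. □

Suppose that $|E|\le5k^2$ and that we know a set $X_0\subseteq E$ with $|X_0|\le k_D$, where $f(X_0)$ and $f(E)$ are finite. If $|E|\le k_D$, one request gives a basis for $(E,Y)$. Otherwise we pad $X_0$ to size $k_D$ within $E$, run Pivot, and request a basis for $(Z,Y)$. By Corollary 3.6(1), this is a basis for $(E,Y)$. Taking $b=\lceil\sqrt{k/\ln k}\,\rceil$ shows that the expected number of requests, violation tests, and other operations is $e^{O(\sqrt{k\log k})}$.

To implement Small$(R)$, we apply this procedure with $E=R_D$, $Y=R_S$, and $X_0=C_D$. We answer a request for $(X,R_S)$ by the symmetric procedure, which keeps $X$ fixed and pivots in $R_S$, starting from $C_S$. This start is legitimate because
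$$-\infty<\omega(X,R_S)\le\omega(X,C_S)\le\omega(D,C_S)<\infty.$$
The requests of the inner procedure have at most $k_D+1$ demand elements and $k_S+1$ supply elements, so the primitive Basis answers them. Multiplying the bounds for the two procedures, we find that Small takes expected time $e^{O(\sqrt{k\log k})}(t_v+t_b)$.

Finally, the term $k^4\sqrt N\log N$ in (4.3) is $O(kN)$ when $N\ge k^8$, and it is at most $k^8\log N$ otherwise. This yields the refinement.

**THEOREM 5.2.** *Let a DLP-type problem with $N$ elements be $(k_D,k_S)$-dimensional (Definition 3.3) and satisfy the VC and the SC. Put $k=k_D+k_S$. Whether or not it is basis regular, the problem is solvable in expected time*
$$O\Big(kN\,t_v+e^{O(\sqrt{k\log k})}\,(t_v+t_b)\log N\Big),$$
*where the implied constants are absolute.*

## 6. The two conventions.

The examples below show that the conventions are needed by any algorithm which learns about $\omega$ only by applying the primitives to sets of bounded size. The algorithms of [6] are of this kind.

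*Example 6.1 (without the SC).* Let $|D|=n$ and $S=\{s\}$, and hide a two-element set $D^*\subseteq D$. Put $\omega(X,S)=0$ if $D^*\subseteq X$, and $\omega(X,S)=-\infty$ otherwise. This is a $(2,1)$-dimensional DLP-type problem. It satisfies the VC: a demand element is a violator only by completing $D^*$, and $s$ violates every set that omits it. The only basis for $H$ is $(D^*,S)$.

*Example 6.2 (without dimension bounds for subproblems).* Let $|D|=|S|=n$, and hide two-element sets $D^*\subseteq D$ and $S^*\subseteq S$. For nonempty $X$ and $Y$, put
$$\omega(X,Y)=\begin{cases}|X|-\sqrt2\,|Y|&\text{if }D^*\not\subseteq X\text{ and }S^*\not\subseteq Y,\\[2pt] 2n\big(|X\cap D^*|-|Y\cap S^*|\big)&\text{otherwise.}\end{cases}$$
The values in the first case lie in $(-2n,2n)$, so $\omega$ is monotone. They are also irrational and determine $|X|$ and $|Y|$. Hence two distinct nested sets of equal finite value both fall under the second case, and they meet $D^*\cup S^*$ in the same set. The violators of either one are the missing elements of $D^*\cup S^*$. A set of infinite value lies on one side, and its violators are all elements of the other side.

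Thus nested sets of equal value always have the same violators. This gives the VC and locality without exemptions, and hence the SC. The two problems obtained by fixing $Y=S$ or $X=D$ have dimension 2. The only basis for $H$ is $(D^*,S^*)$.

In both examples, choose the hidden sets uniformly at random and fix the random bits of the algorithm. Until the arguments of some call contain a hidden set, the answers do not depend on the hidden sets, so the algorithm follows a fixed sequence of calls. Each call in this sequence contains a hidden set with probability $O(n^{-2})$. An output at the end of the sequence is correct with probability $O(n^{-2})$. An expected $\Omega(n^2)$ calls are therefore necessary to find a basis.
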